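# The Exact Parameter Range of the Hybrid CQ Algorithm for the Split Feasibility Problem in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid CQ algorithm of Suantai, Kesornprom and Cholamjiak combines a line-search, with initial step $\sigma$ and acceptance constant $\mu$, and a self-adaptive step with factor $\beta_n$. Its weak convergence is known for $\mu<1/2$ and $\beta_n$ in a compact subset of $(0,4)$. We determine exactly when it converges weakly on all consistent problems with $\ell I\le AA^*\le LI$ whose convex constraint functions are bounded on bounded sets. For a constant factor $\beta$, bounded regularization terms and $\sigma L>2$, this happens if and only if $\mu\le 1/(1+\sqrt{1-2/(\sigma L)})$ and $\beta\le\beta^*$. The threshold $\beta^*$ is explicit, equals $4$ when $\ell=0$, and exceeds $4$ when $\ell>0$. The case $\sigma L\le2$ is also settled. When $\ell>0$, the factors $\beta_n$ may even exceed $\beta^*$ by a square-summable amount. For a normalized variant without line-search, the exact threshold over all bounded operators is $2+2\sqrt2$. The counterexamples for $\mu$ have dimension at most two, and those for $\beta$ are infinite-dimensional.

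**Keywords:** split feasibility problem; relaxed CQ algorithm; line-search; self-adaptive step size; sharp convergence conditions

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be closed convex sets, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$S=\{x\in C: Ax\in Q\}.\tag{1}$$

Byrne's CQ algorithm [2] solves it using the projections onto $C$ and $Q$. For level sets $C=\{c\le0\}$ and $Q=\{q\le0\}$ of convex functions, Yang [3] replaced these sets by

$$C_n=\{x: c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{w: q(Ax_n)+\langle\eta_n,w-Ax_n\rangle\le0\},\tag{2}$$

where $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$. With $f_n(x)=\frac12\|(I-P_{Q_n})Ax\|^2$, his iteration is $x_{n+1}=P_{C_n}(x_n-\alpha_n\nabla f_n(x_n))$, with steps smaller than $2/\|A\|^2$.

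Two devices avoid computing $\|A\|$. López et al. [4] took $\alpha_n=\beta_nf_n(x_n)/\|\nabla f_n(x_n)\|^2$, with $\beta_n$ in a compact subset of $(0,4)$. Qu and Xiu [5] used backtracking, as follows (see also [6,7]).

**Algorithm 1.** *Fix $\sigma>0$ and $\rho,\mu\in(0,1)$. Given $x_n$, let $\alpha_n$ be the first of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which*

$$y_n=P_{C_n}(x_n-\alpha_n\nabla f_n(x_n))\quad\text{satisfies}\quad \alpha_n\|\nabla f_n(x_n)-\nabla f_n(y_n)\|\le\mu\|x_n-y_n\|.\tag{3}$$

*Put $x_{n+1}=P_{C_n}(x_n-\alpha_n\nabla f_n(y_n))$.*

In 2019, Suantai, Kesornprom and Cholamjiak [8, Algorithm 4] merged the two devices. We state their method with unrestricted parameters.

**Algorithm 2.** *Fix $\sigma>0$, $\rho\in(0,1)$, $\mu>0$ and sequences $\beta_n\ge0$, $\theta_n\ge0$. Given $x_n$, find $\alpha_n$ and $y_n$ by the search (3), and put*

$$x_{n+1}=y_n-\tau_n\nabla f_n(y_n),\qquad \tau_n=\frac{\beta_nf_n(y_n)}{\|\nabla f_n(y_n)\|^2+\theta_n},\tag{4}$$

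*with $\tau_n=0$ if $\nabla f_n(y_n)=0$.*

Theorem 1 of [8] gives weak convergence to a point of $S$ when

$$\mu<\tfrac12,\qquad 0<\beta_n<4,\qquad \liminf_{n\to\infty}\beta_n(4-\beta_n)>0,\qquad 0<\theta_n<1,\qquad\theta_n\to0.\tag{5}$$

The constant $4$ corresponds to a reflection, and it persists in later self-adaptive methods such as [9]. Relaxations beyond a reflection have been used in other settings. Cegielski [10] compensates for them by damping the whole composed step. Grimmer [11] compensates for them by short steps, for a fixed smooth objective. The constant $1/2$ also appears in the line-search of Bello Cruz and Nghia [12], and Salzo [13] raised it to $1$, again for a fixed objective. These results do not cover Algorithm 2, which has no final damping and changes both $C_n$ and $f_n$ at every iteration.

In this work, we replace (5) by weaker conditions that are also necessary when $\beta_n$ is constant and $\theta_n$ is bounded. We show the following for consistent problems with $c$ and $q$ bounded on bounded sets.

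- No lower bound on $\beta_n$ and no decay of $\theta_n$ is needed.
- For each bound on $\|A\|$, the admissible range of $\mu$ extends beyond $1/2$, and we find its endpoint.
- For surjective $A$, the admissible range of $\beta_n$ extends beyond $4$. We find its endpoint and show that a square-summable excess over it is harmless.
- After normalizing the first step, every bounded $A$ admits factors up to $2+2\sqrt2$.

To our knowledge, neither endpoint was known. The convergence proof follows the Fejér–Opial scheme of [8]. At the endpoints, however, the usual quadratic decrease of the distance to a solution disappears, and we replace it by a fourth-order decrease.

## 2. Preliminaries

Write $a_+=\max\{a,0\}$. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies

$$\langle x-P_Kx,\;P_Kx-z\rangle\ge0\qquad(z\in K).\tag{6}$$

A real-valued convex function that is bounded on bounded sets is continuous, weakly lower semicontinuous and everywhere subdifferentiable. Its subgradients are bounded on bounded sets. These facts and the next lemma can be found in [14].

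**Lemma 1** (Opial). *Let $S$ be a nonempty subset of a Hilbert space. If $\|x_n-z\|$ converges for every $z\in S$ and every weak sequential cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

## 3. Main Results

We use the following assumptions.

**(A1)** $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and bounded on bounded sets, and $S\neq\emptyset$.

**(A2)** $\ell\|w\|^2\le\|A^*w\|^2\le L\|w\|^2$ for all $w\in H_2$, where $0\le\ell\le L$ and $L>0$.

Assumption (A1) is the setting of [8]. Every bounded $A$ satisfies (A2) with $\ell=0$, and every surjective $A$ satisfies it with some $\ell>0$. The algorithm uses neither $\ell$ nor $L$. The subgradients in (2) are arbitrary.

We now define the two thresholds. Put $\kappa=\sigma L$ and $F(s)=1-2s+2s^2/\kappa$. For $\kappa>2$, the smaller root of $F$ is

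$$\mu^*=\frac1{1+\sqrt{1-2/\kappa}}\in\left(\tfrac12,1\right).$$

For $t>0$, let $\lambda(t)$ be the first of $\sigma t,\sigma\rho t,\sigma\rho^2t,\dots$ that does not exceed $\mu$. Put

$$\lambda_*=\inf\{\lambda(t):\ \ell\le t\le L,\ t>0\},\qquad \beta^*=B(\lambda_*),\tag{7}$$

where

$$B(\lambda)=2+2\sqrt{1+m(2-m)},\qquad m=\min\{\lambda,1\}.$$

Since $\lambda(t)\ge\min\{\sigma t,\rho\mu\}$, we have $\lambda_*\ge\min\{\sigma\ell,\rho\mu\}$, with equality if $\sigma\ell\le\rho\mu$. Hence $\beta^*=4$ if $\ell=0$, and $\beta^*>4$ if $\ell>0$.

Our conditions on the parameters are these.

**(C1)** Either $\kappa<2$; or $\kappa=2$ and $\mu<1$; or $\kappa>2$ and $\mu\le\mu^*$.

**(C2)** $\sum_n\varepsilon_n^{\,p}<\infty$, where $\varepsilon_n=(\beta_n-\beta^*)_+$, with $p=2$ if $\ell>0$ and $p=1$ if $\ell=0$.

We call $\mu$ *critical* if $\kappa>2$ and $\mu=\mu^*$. In every other case of (C1), $F$ is positive on $[0,\mu]$. We call the parameters *strict* if (C1) holds, $\mu$ is not critical, and either $\sup_n\beta_n\le4$ or $\sup_n\beta_n<\beta^*$. Parameters satisfying (5) are strict.

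**Lemma 2.** *Assume (A1) and (A2). If $A^*\eta_n=0$, then $f_n\equiv0$ and $x_{n+1}=y_n=P_{C_n}x_n$. Otherwise $D_n=A^{-1}(Q_n)$ is a half-space containing $S$, with outer unit normal $u_n$. In this case put*

$$t_n=\frac{\|A^*\eta_n\|^2}{\|\eta_n\|^2},\qquad\lambda_n=\alpha_nt_n,\qquad h_n=\operatorname{dist}(x_n,D_n),\qquad k_n=\operatorname{dist}(y_n,D_n).$$

*Then (3) and (4) read*

$$y_n=P_{C_n}(x_n-\lambda_nh_nu_n),\qquad\lambda_n|h_n-k_n|\le\mu\|x_n-y_n\|,\qquad x_{n+1}=y_n-\gamma_nk_nu_n,\tag{8}$$

*where $\gamma_n=\frac{\beta_n}2\cdot\frac{t_n^2k_n^2}{t_n^2k_n^2+\theta_n}$ if $k_n>0$, and $\gamma_n=0$ otherwise. Every trial value of $\lambda_n$ not exceeding $\mu$ is accepted, so*

$$\lambda_*\le\lambda(t_n)\le\lambda_n\le\kappa,\qquad\alpha_n\ge\min\{\sigma,\rho\mu/L\}.\tag{9}$$

**Proof.** The affine function $a(x)=q(Ax_n)+\langle\eta_n,Ax-Ax_n\rangle$ is nonpositive on $S$. If $A^*\eta_n=0$, it is a nonpositive constant, so $f_n\equiv0$.

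Otherwise $\operatorname{dist}(Ax,Q_n)=a(x)_+/\|\eta_n\|$ and $\operatorname{dist}(x,D_n)=a(x)_+/\|A^*\eta_n\|$. Therefore

$$f_n=\tfrac12t_n\operatorname{dist}(\cdot,D_n)^2,\qquad\nabla f_n=t_n\operatorname{dist}(\cdot,D_n)\,u_n,$$

which gives (8). The remaining claims follow from $|h_n-k_n|\le\|x_n-y_n\|$ and $t_n\in[\ell,L]$. □

Define $r_n\ge0$ by $r_n^2=\|x_n-y_n\|^2+\lambda_nh_n^2$, omitting the second term when $f_n\equiv0$. The following estimate is the core of the argument.

**Lemma 3.** *Assume (A1), (A2), (C1) and (C2), and let $m=\min\{\lambda_*,1\}$. There are $\nu,M>0$, depending only on $\kappa,\mu,m$ and $\sup_n\beta_n$, such that for every $z\in S$ with $R_n:=\|x_n-z\|>0$,*

$$R_{n+1}^2\le(1+M\varepsilon_n^{\,p})R_n^2-\nu\,\frac{r_n^4}{R_n^2}.\tag{10}$$

*If the parameters are strict, then also*

$$R_{n+1}^2\le R_n^2-\nu r_n^2.\tag{11}$$

**Proof.** We drop the index $n$ and put $\Delta=R_n^2-R_{n+1}^2$. The constants $\nu$ and $M$ may change from line to line. If $f_n\equiv0$, then $R^2\ge\Delta\ge r^2$ by (6), and both claims follow. Otherwise put

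$$d=x-y,\qquad d_\parallel=\langle u,d\rangle,\qquad d_\perp=d-d_\parallel u,\qquad g=\langle u,y-z\rangle,\qquad Y=\|y-z\|.$$

Let $\tilde h$ and $\tilde k$ be the signed distances of $x$ and $y$ from $\partial D_n$, so that $h=\tilde h_+$ and $k=\tilde k_+$. Then

$$d_\parallel=\tilde h-\tilde k,\qquad|h-k|\le|d_\parallel|,\qquad g\ge\tilde k.$$

Since $z\in C_n\cap D_n$, we have $h\le R$ and $k,|g|\le Y\le(1+\kappa)R$. In particular $r\le MR$. Hence a lower bound $\nu r^2$ always implies a lower bound of the form $\nu r^4/R^2$.

By (6) and (8),

$$0\le\langle d-\lambda hu,\,y-z\rangle\le(d_\parallel-\lambda h)g+\|d_\perp\|Y.\tag{12}$$

The first inequality in (12) gives

$$R^2-Y^2=\|d\|^2+2\langle d,y-z\rangle\ge\|d\|^2+2\lambda hg.$$

Also $Y^2-R_{n+1}^2=2\gamma kg-\gamma^2k^2$, and $g\ge k$ whenever $k>0$. Thus

$$\Delta\ge\|d\|^2+2\lambda hg-\gamma(\gamma-2)k^2.\tag{13}$$

*Case 1: $k=0$.* If $h=0$, then $\Delta\ge\|d\|^2=r^2$, so let $h>0$. Then $\|d\|\ge d_\parallel\ge h$, $g\ge h-d_\parallel$ and $r^2\le(1+\kappa)\|d\|^2$. The test in (8) says that $s:=\lambda h/\|d\|\le\mu$. From (13) and $\lambda\le\kappa$,

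$$\Delta\ge\Big(1-2s+\frac{2s^2}\lambda\Big)\|d\|^2+2s\|d\|(\|d\|-d_\parallel)\ge F(s)\|d\|^2+s\|d_\perp\|^2.\tag{14}$$

If $\mu$ is not critical, this gives $\Delta\ge\nu r^2$.

Suppose that $\mu$ is critical. Then $\mu<1$, $F(s)\ge0$ and $F(s)+s\ge1-\mu$, so (14) yields

$$\Delta\ge(1-\mu)\|d_\perp\|^2.\tag{15}$$

If $g\ge-\|d\|/2$, then (13) gives $\Delta\ge(1-\mu)\|d\|^2\ge\nu r^2$. If $g<-\|d\|/2$, we insert $d_\parallel-\lambda h\ge(1-\mu)\|d\|-\|d_\perp\|$ into (12) and obtain

$$(1-\mu)\|d\|\,|g|\le\|d_\perp\|(Y+|g|)\le2\|d_\perp\|Y.$$

Hence $\|d_\perp\|\ge(1-\mu)\|d\|^2/(4Y)$, and (15) gives $\Delta\ge\nu r^4/R^2$.

*Case 2: $k>0$.* Put $E=\|d\|^2+2\lambda hk$ and $K=m(2-m)$. By (13),

$$\Delta\ge E-\gamma(\gamma-2)k^2.$$

Since $h^2\le(h-k)^2+2hk$, we have $r^2\le(1+\kappa)E$. Since $\lambda\ge m$,

$$E_0:=E-Kk^2\ge\|d_\perp\|^2+(h-k)^2+2mhk-Kk^2=\|d_\perp\|^2+\big(h-(1-m)k\big)^2.\tag{16}$$

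Moreover, $0\le\gamma\le\beta_n/2$ and $(\beta^*/2-1)^2=1+K$. Therefore $\gamma(\gamma-2)\le K+M\varepsilon$, and

$$\Delta\ge E_0-M\varepsilon k^2.\tag{17}$$

If the parameters are strict, then $\gamma(\gamma-2)\le(1-\nu)K$ for some $\nu\in(0,1)$. As $Kk^2\le E$, we get $\Delta\ge\nu E$, which proves (11). If $m=0$, then $E_0=E$ and $p=1$, and (17) proves (10).

It remains to treat $m>0$, where $p=2$. We claim that

$$\sqrt{E_0}\ge\frac{mk^2}{2Y}.\tag{18}$$

If $h\ge(1-m/2)k$, then (16) gives $\sqrt{E_0}\ge mk/2$, and (18) follows from $k\le Y$. Otherwise $d_\parallel\le h-k<-mk/2$. Since $g\ge k$, inequality (12) then gives $\|d_\perp\|Y\ge mk^2/2$, and (18) follows from (16).

By (18), $k^2\le MR\sqrt{E_0}$. Young's inequality turns (17) into

$$\Delta\ge\tfrac12E_0-M\varepsilon^2R^2.$$

Finally, $E_0\le E\le MR^2$, so $r^2\le(1+\kappa)(E_0+k^2)\le MR\sqrt{E_0}$. Thus $E_0\ge\nu r^4/R^2$, and (10) follows. □

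We can now prove the convergence theorem. Let $V(x)=\max\{c(x),q(Ax),0\}$ denote the constraint violation.

**Theorem 1.** *Assume (A1), (A2), (C1) and (C2), and let $\theta_n\ge0$ be arbitrary. Then the sequence $\{x_n\}$ of Algorithm 2 converges weakly to a point of $S$. Moreover, $G=\sup_n\max\{\|\xi_n\|,\|\eta_n\|\}$ is finite, and with $R=\operatorname{dist}(x_1,S)$,*

$$\sum_{n}V(x_n)^4\le M(GR)^4.\tag{19}$$

*If the parameters are strict, then $\sum_nV(x_n)^2\le M(GR)^2$. Here $M$ depends only on $\sigma,\rho,\mu,\ell,L$ and $\{\beta_n\}$.*

**Proof.** An iterate in $S$ belongs to $C_n$ and has $\nabla f_n(x_n)=0$. Then $r_n=0$ and the sequence is constant from that point on. So we may read $r_n^4/R_n^2$ as $0$ in (10) when $R_n=0$.

Fix $z\in S$ and let $\Pi_n=\prod_{i<n}(1+M\varepsilon_i^{\,p})$. By (C2), $\Pi_n$ has a finite limit $\Pi$. By (10), $R_n^2/\Pi_n$ is nonincreasing. Hence $R_n$ converges and $R_n^2\le\Pi R_1^2$. In particular $\{x_n\}$ is bounded, so $G<\infty$. Summing (10) gives

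$$\nu\sum_nr_n^4\le\Pi\Big(1+M\Pi\sum_n\varepsilon_n^{\,p}\Big)R_1^4.$$

In the strict case, (11) gives $\nu\sum_nr_n^2\le R_1^2$.

Since $y_n\in C_n$, we have $c(x_n)\le\langle\xi_n,x_n-y_n\rangle\le Gr_n$. If $f_n\equiv0$, then $q(Ax_n)\le0$. Otherwise

$$q(Ax_n)\le\|\eta_n\|\sqrt{t_n}\,h_n\le Gr_n/\sqrt{\alpha_n}.$$

By (9), $V(x_n)\le MGr_n$. Taking $z=P_Sx_1$ proves both summability estimates.

In particular $V(x_n)\to0$. As $V$ is weakly lower semicontinuous, every weak cluster point of $\{x_n\}$ lies in $S$. Lemma 1 completes the proof. □

The next theorem shows that neither threshold can be raised.

**Theorem 2.** *Fix $\sigma,\rho,\mu,\ell,L$, a constant factor $\beta_n\equiv\beta\ge0$ and a bounded sequence $\theta_n\ge0$. The following are equivalent.*

*(i) Algorithm 2 converges weakly to a solution for every problem satisfying (A1) and (A2), every starting point and every choice of subgradients.*

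*(ii) Condition (C1) holds and $\beta\le\beta^*$.*

**Proof.** Theorem 1 shows that (ii) implies (i). If (C1) fails, then (i) fails by Proposition 1 below. If $\beta>\beta^*$, the continuity of $B$ gives a positive $t\in[\ell,L]$ with $\beta>B(\lambda(t))$. Then (i) fails by Proposition 2 below, with $\omega=0$. □

Surjectivity was used only to keep $\lambda_n$ away from zero. Since $t_n$ is computable, we can enforce this directly.

**Algorithm 3.** *If $A^*\eta_n=0$, put $x_{n+1}=P_{C_n}x_n$. Otherwise put*

$$\alpha_n=\frac{\|\eta_n\|^2}{\|A^*\eta_n\|^2},\qquad y_n=P_{C_n}(x_n-\alpha_n\nabla f_n(x_n)),$$

*and define $x_{n+1}$ by (4).*

**Corollary 1.** *Assume (A1), and let $A$ be any bounded linear operator. If $\beta_n,\theta_n\ge0$ and $\sum_n(\beta_n-2-2\sqrt2)_+^2<\infty$, then Algorithm 3 converges weakly to a point of $S$. For every constant factor $\beta>2+2\sqrt2$ and every bounded sequence $\theta_n\ge 0$, it has an unbounded orbit on some problem satisfying (A1).*

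**Proof.** Algorithm 3 satisfies (8) with $\lambda_n=1$ and $\mu=1$. The proof of Lemma 3 uses only (8) and $m\le\lambda_n\le\kappa$, so it applies with $m=\kappa=1$, $p=2$ and $\beta^*=B(1)=2+2\sqrt2$. Since $\alpha_n\ge\|A\|^{-2}$, the proof of Theorem 1 applies as well.

For $A=I$, Algorithm 3 coincides with Algorithm 2 with $\sigma=\mu=1$. The last claim therefore follows from Proposition 2 with $t=1$. □

## 4. Counterexamples

In this section $A=\sqrt t\,I$ for some $t>0$. We specify a function $\tilde q$ and put $q(w)=\tilde q(w/\sqrt t)$. Then $t_n=t$, and $D_n$ is the half-space obtained by linearizing $\tilde q$ at $x_n$.

We begin with the line-search constant.

**Proposition 1.** *Let $t=L$, and let $\beta_n,\theta_n\ge0$ be arbitrary.*

*(i) If (C1) fails, Algorithm 2 has a nonconvergent orbit on a consistent problem in dimension at most two with polyhedral $c$ and $q$.*

*(ii) If $\mu$ is critical and $N\ge16$, there is such a problem with $R\le\sqrt2$ and $G\le\sqrt2\max\{1,L^{-1/2}\}$ on which $V(x_n)\ge\frac15N^{-1/4}$ for all $n\le N$.*

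**Proof.** If $\kappa=2$ and $\mu\ge1$, take $c\equiv-1$ and $\tilde q(x)=|x|$ on $\mathbb R$. The first trial gives $y_n=-x_n\in D_n$ and is accepted. Thus $x_{n+1}=-x_n$, which does not converge if $x_1\ne0$.

Now let $\kappa>2$ and $\mu\ge\mu^*$. Choose $s\in[\mu^*,1)$ with $s\le\mu$. Then $F(s)\le0$, with strict inequality if $s>\mu^*$. For $0<a\le1/2$, put $b=a(1-2s/\kappa)\in(0,a)$ and

$$c(X,Y)=|Y|+aX,\qquad\tilde q(X,Y)=|Y|-bX.$$

The origin is a solution. At $x=(1,a)$, the half-spaces are $C_n=\{aX+Y\le0\}$ and $D_n=\{Y\le bX\}$. The first trial has $\lambda=\kappa$, and

$$\kappa h=\frac{2as}{\sqrt{1+b^2}},\qquad x-\kappa hu=(1,a)-\frac{2as}{1+b^2}(-b,1).$$

The inner product of the latter point with $(a,1)$ is at least $2a(1-s)>0$, so it lies outside $C_n$. Its projection onto $C_n$ is $y=\Lambda(1,-a)$, where

$$\Lambda=\frac1{1+a^2}\Big(1-a^2+\frac{2as(a+b)}{1+b^2}\Big)=1-\frac{2a^2\,(F(s)+b^2)}{(1+a^2)(1+b^2)}\ge1-2a^2b^2.\tag{20}$$

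Thus $y\in D_n$ and $k=0$. Since $a,b\le1/2$,

$$\|x-y\|\ge a(1+\Lambda)\ge2a(1-a^2b^2)\ge\frac{2a}{\sqrt{1+b^2}}.$$

Hence $\kappa h\le s\|x-y\|\le\mu\|x-y\|$. The trial is accepted, and the second step does not move $y$. By homogeneity and symmetry in $Y$, the orbit from $x_1=(1,a)$ is

$$x_n=\Lambda^{n-1}\big(1,(-1)^{n-1}a\big).$$

If $\mu>\mu^*$, take $s>\mu^*$ and $a$ so small that $F(s)+b^2<0$. Then $\Lambda>1$, which proves (i).

If $\mu=\mu^*$, take $s=\mu^*$ and $a=N^{-1/4}$. For $n\le N$, (20) gives

$$c(x_n)=2a\Lambda^{n-1}\ge2a(1-2/N)^N\ge a/5,$$

which proves (ii). □

For the self-adaptive factor, we repeat an expanding planar step in a sequence of different planes. Letting an orbit turn through infinitely many dimensions is an idea from Hundal's example [15]. Here it makes the prescribed half-spaces compatible with two fixed convex functions.

**Proposition 2.** *Let $t>0$, $\delta>0$ and $0\le\omega<1/2$. Suppose that $\{\beta_n\}$ and $\{\theta_n\}$ are bounded and that*

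$$\beta_n\ge B(\lambda(t))+\delta n^{-\omega}\qquad(n\ge1).$$

*Then there are a problem in $L^2(\mathbb R)$ satisfying (A1) with $A=\sqrt t\,I$, a starting point and a choice of subgradients for which Algorithm 2 gives $\|x_n\|\to\infty$.*

**Proof.** Put $\lambda=\lambda(t)$, $m=\min\{\lambda,1\}>0$ and $\chi=\sqrt{1+m(2-m)}>1$, so that $B(\lambda)=2+2\chi$. The constants in $O(\cdot)$ depend only on $\sigma,\rho,\mu,t$ and the bounds on $\beta_n$ and $\theta_n$.

*Step 1: one iteration in the plane.* Let $\varphi>0$ be small and let $R\ge\varphi^{-4}$. Put

$$a=(1-m)\varphi+\varphi^3,\qquad b=\varphi-a,\qquad u=(\sin a,-\cos a),\qquad v=(\sin b,\cos b).$$

Then $0<a,b<\varphi$ and $\langle u,v\rangle=-\cos\varphi$. We apply (8) to $x=(R,0)$ and the half-planes

$$\{\langle v,\cdot\rangle\le\varphi^4R\}\ \text{ in place of }C_n,\qquad\{\langle u,\cdot\rangle\le0\}\ \text{ in place of }D_n.$$

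The point $x$ violates both constraints. In the following computation, lengths are divided by $R$.

We have $h=\sin a$. For any trial value $\lambda'\le\sigma t$, the point $x-\lambda'hu$ lies outside the first half-plane, and its projection is

$$y'=(\cos b-\lambda'\sin a\sin\varphi)(\cos b,-\sin b)+\varphi^4v.\tag{21}$$

Its distance to the second half-plane is $k'=\varphi+O(\varphi^3)$. Hence $k'-h=m\varphi+O(\varphi^3)$ and $\|x-y'\|=m\varphi+O(\varphi^2)$, so their ratio tends to $1$ as $\varphi\to0$. For small $\varphi$, each of the finitely many trial values above $\mu$ is therefore rejected, and $\lambda$ is accepted.

Since $\lambda(1-m)=m(1-m)$, formula (21) gives

$$\|y\|^2=1-m(2-m)\varphi^2+O(\varphi^4).$$

The condition $R\ge\varphi^{-4}$ gives $\gamma=\beta/2+O(\varphi^2)$. As $\langle u,y\rangle=k$, the new point $x^+=y-\gamma ku$ satisfies

$$\|x^+\|^2=\|y\|^2+\gamma(\gamma-2)k^2=1+\big((\beta/2-1)^2-\chi^2\big)\varphi^2+O(\varphi^4).$$

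Its polar angle is $\psi=(\beta/2-m)\varphi+O(\varphi^3)$.

Fix $\chi'\in(1,\chi)$. There is $M>0$ such that, for small $\varphi$ and $\beta\ge2+2\chi+\varepsilon$ with $\varepsilon\ge0$, we have in the original scale

$$\|x^+\|^2\ge R^2(1+\varepsilon\varphi^2-M\varphi^4),\qquad\chi'\varphi\le\psi\le M\varphi.\tag{22}$$

*Step 2: radii and angles.* Put $\varphi_n=\varphi_1n^{-\omega/2}$, where $\varphi_1$ is small and $M\varphi_1^2\le\delta/2$. Let

$$P_n=\prod_{j<n}\big(1+\tfrac12\delta\varphi_1^2j^{-2\omega}\big)^{1/2}.$$

Since $2\omega<1$, $P_n$ grows faster than every power of $n$. Choose $R_1$ such that $R_1P_n\varphi_n^4\ge1$ for all $n$.

Recursively, let $R_{n+1}$ and $\psi_n$ be the norm and polar angle of the point $x^+$ obtained in Step 1 from $(R_n,\varphi_n,\beta_n,\theta_n)$. By (22) and induction, $R_n\ge R_1P_n$. Thus Step 1 always applies, and

$$\varphi_n^4R_n\to\infty.\tag{23}$$

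*Step 3: embedding.* The unit vectors $\Gamma(s)=(2/\pi)^{1/4}e^{-(\,\cdot\,-s)^2}\in L^2(\mathbb R)$ satisfy

$$\langle\Gamma(s),\Gamma(s')\rangle=e^{-(s-s')^2/2}.$$

Define $w_n>0$ by $e^{-w_n^2/2}=\cos\psi_n$, and put

$$s_1=0,\qquad s_{n+1}=s_n+w_n,\qquad x_n=R_n\Gamma(s_n).$$

The vectors

$$e_n=\Gamma(s_n),\qquad e_n'=\frac{\Gamma(s_{n+1})-\cos\psi_n\,\Gamma(s_n)}{\sin\psi_n}$$

are orthonormal. Identify their span with the plane of Step 1, and write $u_n,v_n,a_n,b_n$ for the corresponding data. The planar iteration then takes $x_n$ to $x_{n+1}$.

For all $j$ and $n$, we have $\langle x_j,e_n\rangle>0$ and

$$\frac{\langle x_j,e_n'\rangle}{\langle x_j,e_n\rangle}=\cot\psi_n\,\big(e^{w_n(s_j-s_n)}-1\big).\tag{24}$$

For $j>n$, this ratio is at least $\tan\psi_n\ge\tan a_n$. For $j<n$, it is at most

$$-\cot\psi_n\,(1-e^{-w_nw_{n-1}})=-(1+o(1))\,\psi_{n-1},$$

where $o(1)\to0$ as $\varphi_1\to0$, uniformly in $n$. Since $\psi_{n-1}\ge\chi'\varphi_n$ with $\chi'>1$, this is at most $-\tan\varphi_n\le-\tan b_n$ when $\varphi_1$ is small enough. Therefore

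$$\langle u_n,x_j\rangle\le0\quad(j>n),\qquad\langle v_n,x_j\rangle\le0\quad(j<n).\tag{25}$$

*Step 4: the constraint functions.* Put $g_n(x)=\langle v_n,x\rangle-\varphi_n^4R_n$. Both $g_n(x_n)$ and $\langle u_n,x_n\rangle$ are positive. We can therefore choose $M_n>0$ and $N_n\in(0,1]$ successively so that, for all $j<n$,

$$M_ng_n(x_n)\ge M_jg_j(x_n),\qquad N_n\langle u_n,x_j\rangle\le N_j\langle u_j,x_j\rangle.\tag{26}$$

Define

$$c(x)=\sup_n\,(M_ng_n(x))_+,\qquad\tilde q(x)=\sup_n\,(N_n\langle u_n,x\rangle)_+.$$

The function $\tilde q$ is convex and $1$-Lipschitz. By (23), only finitely many $g_n$ take a positive value on any given bounded set. Hence $c$ is convex, real-valued and bounded on bounded sets. As $c(0)=\tilde q(0)=0$, assumption (A1) holds.

By (25) and (26), both suprema at $x_n$ are attained at the index $n$. Thus $M_nv_n\in\partial c(x_n)$ and $N_nu_n\in\partial\tilde q(x_n)$. These subgradients give exactly the half-spaces of Step 1. So $\{x_n\}$ is an orbit of Algorithm 2, and $\|x_n\|=R_n\to\infty$. □

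## 5. Comparative Analysis

We now compare the exact thresholds with the constants $1/2$ and $4$ in (5). Table 1 lists some values.

**Table 1.** The thresholds $\mu^*$ and $\beta^*$, rounded down.

| $\sigma L$ | $\mu^*$ | $\lambda_*$ | $\beta^*$ |
|---|---|---|---|
| $9/4$ | $0.750$ | $0$ | $4$ |
| $8/3$ | $0.666$ | $0.12$ | $4.214$ |
| $4$ | $0.585$ | $0.25$ | $4.397$ |
| $10$ | $0.527$ | $0.45$ | $4.605$ |
| $\to\infty$ | $\to1/2$ | $\ge1$ | $4.828$ |

**Unknown operators.** Taking $\ell=0$ and letting $L\to\infty$ in Theorem 2 shows that Algorithm 2, with constant $\beta$ and bounded $\theta_n$, converges for all bounded operators exactly when $\mu\le1/2$ and $\beta\le4$. In this setting the constants of [8] are optimal, and both endpoints are admissible. In particular, the range $\mu<1$ of [5,13] does not carry over. Algorithm 3 reaches $2+2\sqrt2$ with no knowledge of the spectrum of $A$.

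**Compressed sensing.** The experiments of [8] use $\sigma=0.2$, $\rho=0.4$ and $\mu=0.3$. Their lowest iteration counts in [8, Table 3] occur at $\beta_n=3.9$, the largest value tested. With these parameters, every matrix with $AA^{\mathsf T}\ge0.6I$ has $\lambda_*\ge0.12$, so Theorem 1 covers all factors up to $4.21$. We have run no experiments and do not claim that larger factors are faster.

**Varying factors.** For $\ell>0$, Theorem 1 covers $\beta_n=\beta^*+n^{-\omega}$ for every $\omega>1/2$, although the excess is not summable when $\omega\le1$. Suppose that the infimum in (7) is attained, for example because $\ell=L$ or $0<\sigma\ell\le\rho\mu$. Then Proposition 2 gives a divergent orbit for every $\omega\in[0,1/2)$ and every bounded sequence $\theta_n$. Thus the exponent $2$ in (C2) cannot be increased.

**Rates.** For strict parameters, Theorem 1 bounds $\min_{n\le N}V(x_n)$ by a constant times $GRN^{-1/2}$. Under (C1) and (C2) alone, the bound is a constant times $GRN^{-1/4}$. Proposition 1(ii) shows that the exponent $1/4$ is the true worst-case exponent when $\mu$ is critical.

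## 6. Conclusions

For constant factors and bounded $\theta_n$, we have found necessary and sufficient conditions for the hybrid CQ algorithm to converge weakly on all problems satisfying (A1) and (A2). The range of $\mu$ is governed by $\sigma L$. The range of $\beta$ is governed by $\lambda_*$, and it extends beyond $4$ whenever $\ell>0$. Our counterexample for $\beta>\beta^*$ is infinite-dimensional, and we have not determined whether the threshold is larger in Euclidean spaces.

## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
3. Yang, Q. The relaxed CQ algorithm solving the split feasibility problem. *Inverse Probl.* **2004**, *20*, 1261–1266.
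4. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
5. Qu, B.; Xiu, N. A note on the CQ algorithm for the split feasibility problem. *Inverse Probl.* **2005**, *21*, 1655–1665.
6. Gibali, A.; Liu, L.W.; Tang, Y.C. Note on the modified relaxation CQ algorithm for the split feasibility problem. *Optim. Lett.* **2018**, *12*, 817–830.
7. Bnouhachem, A.; Noor, M.A.; Khalfaoui, M.; Zhaohan, S. On descent-projection method for solving the split feasibility problems. *J. Glob. Optim.* **2012**, *54*, 627–639.
8. Suantai, S.; Kesornprom, S.; Cholamjiak, P. A new hybrid CQ algorithm for the split feasibility problem in Hilbert spaces and its applications to compressed sensing. *Mathematics* **2019**, *7*, 789.
9. Kesornprom, S.; Pholasa, N.; Cholamjiak, P. On the convergence analysis of the gradient-CQ algorithms for the split feasibility problem. *Numer. Algorithms* **2020**, *84*, 997–1017.
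10. Cegielski, A. Strict pseudocontractions and demicontractions, their properties, and applications. *Numer. Algorithms* **2024**, *95*, 1611–1642.
11. Grimmer, B. Provably faster gradient descent via long steps. *SIAM J. Optim.* **2024**, *34*, 2588–2608.
12. Bello Cruz, J.Y.; Nghia, T.T.A. On the convergence of the forward–backward splitting method with linesearches. *Optim. Methods Softw.* **2016**, *31*, 1209–1238.
13. Salzo, S. The variable metric forward-backward splitting algorithm under mild differentiability assumptions. *SIAM J. Optim.* **2017**, *27*, 2153–2181.
14. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
15. Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **2004**, *57*, 35–61.
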